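# Greedy Counters: The Exact Exponent of Policy Iteration in Tabular and Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Howard's policy iteration is the prototype of the evaluate-and-improve methods of reinforcement learning (RL). It is known to be exponential in the number of states. However, this does not tell us how its cost grows when the dimension of the problem is fixed and the number of available decisions increases. In this paper we determine that growth. On discounted Markov decision processes with $n$ states, $k$ actions and a transition kernel of rank at most $d$, the worst-case number of iterations lies between $(nk/24d)^{d-1}$ and $(6nk/d)^{d-1}$, for all $2\le d\le n$ and $k\ge2$. Hence, the tabular worst case is $\Theta(k^{n-1})$ for every fixed $n$, and the two-action worst case is $\Theta(n^{d-1})$ for every fixed rank $d$. The lower bound comes from a *greedy counter*, which stores a digit of arbitrarily large base in a single dimension of the value function.

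## 1 Introduction

Policy iteration (Howard, 1960) underlies a large part of RL methodology. The agent evaluates its policy, and then adopts, at every state, an action of the highest state-action value. In practice, a handful of such iterations usually suffices. The general guarantees are much weaker. With $n$ states and $k$ actions there are $k^n$ policies, and the bound of Mansour & Singh (1999), which does not depend on the discount factor, is $O(k^n/n)$.

Exponential lower bounds are known (Fearnley, 2010; Hollanders et al., 2012; Zhong & Ye, 2026). However, they have the form $2^{\Omega(n)}$, and so they leave open the possibility that the algorithm needs only $2^{O(n)}\mathrm{poly}(k)$ iterations. Ashutosh et al. (2020) obtained $\Omega(k^{n/2})$ iterations for a purpose-built switching rule, and reported that they could not obtain meaningful lower bounds for greedy action selection. A similar question arises for low-rank models, in which RL methods are expected to be governed by the number $d$ of features. One may hope that policy iteration needs only $f(d)\,\mathrm{poly}(n,k)$ iterations there.

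In this paper we answer both questions by finding the exact exponent, which is $d-1$. The upper bound holds because a greedy step sees only $d-1$ real numbers, so that few policies can ever be greedy. Our main contribution is the matching lower bound. For every fixed $d$, we construct problems on which the algorithm visits a constant fraction of all policies that are greedy for any value function whatsoever. Such a construction cannot spend even one dimension on auxiliary gadgets. Ours uses $d-2$ dimensions as the digits of a counter, and the remaining one as a clock which also serves as the fastest digit.

Finally, we apply the result to tabular problems, two-action problems, linear MDPs and multi-step lookahead. It also shows that, in the worst case, greedy action selection is slower than choosing an improving action at random.

## 2 Background

In this section we fix the model, the algorithm and the quantity to be determined.

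### 2.1 Preliminaries

A Markov decision process (MDP) has a set $\mathcal S$ of $n$ states, an ordered set $\mathcal A$ of $k$ actions, rewards $r(s,a)$, transition probabilities $P(s'|s,a)$ and a discount factor $\gamma\in[0,1)$. Policies are maps $\pi:\mathcal S\to\mathcal A$. For $V\in\mathbb R^{\mathcal S}$, let
$$Q_V(s,a)\triangleq r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s').$$
The value function $V_\pi$ is the unique solution of the Bellman equation $V(s)=Q_V(s,\pi(s))$. A policy is *greedy* for a table $Q\in\mathbb R^{\mathcal S\times\mathcal A}$ if it picks a maximiser of $Q(s,\cdot)$ at every state.

### 2.2 Howard's Policy Iteration

We call $\pi'$ a *successor* of $\pi$ if it is greedy for $Q_{V_\pi}$. By the policy improvement theorem (Puterman, 1994), $\pi$ is optimal if and only if it is its own successor. Otherwise, every successor satisfies $V_{\pi'}\ge V_\pi$ and $V_{\pi'}\neq V_\pi$.

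Howard's algorithm replaces the current policy by a successor until the policy is optimal. Each replacement is one *iteration*. By default, ties are broken in favour of the first action. Our lower bound holds for all tie-breaking rules, and Appendix D extends the upper bound to them, up to a factor that depends only on $d$.

### 2.3 Low-Rank Models

The *rank* of an MDP is the rank of $P$, viewed as an $nk\times n$ matrix. The rewards are unrestricted. We write $H(n,k,d)$ for the largest number of iterations over all MDPs of rank at most $d$, all discount factors and all initial policies. The tabular problem is the case $d=n$.

## 3 Greedy Counters

In this section we bound the number of greedy policies, construct the counter, and state the main theorem. The lemmas are proved in Appendix B.

### 3.1 The Number of Greedy Policies

**Lemma 1.** *Let $\mathcal Q\subseteq\mathbb R^{\mathcal S\times\mathcal A}$ be an affine space of dimension at most $p\le n$. With the default tie-breaking, at most $\binom np k^p$ policies are obtained as the greedy policy of a table in $\mathcal Q$.*

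Adding a constant to a table does not change its greedy policy. Hence, for an MDP of rank $d$, the lemma will apply with $p=d-1$.

### 3.2 The Construction

Fix $2\le d\le n$, $k\geq 2$ and an integer $m\ge2$ such that
$$3m+1\le\lfloor n/d\rfloor(k-1).\tag{1}$$
Let $N=d-2$. Partition the states into $d$ groups, each of size at least $\lfloor n/d\rfloor$. Two of them, $G_A$ and $G_B$, form the *clock*. The others, $G_1,\dots,G_N$, are the *digits*. We use the constants
$$D=8^dn,\qquad w_t=\frac{1}{3^tD},\qquad Y_{2m+1}=D^2,\qquad Y_t=\frac{4Y_{t+1}}{w_t}\quad(1\le t\le 2m),$$
$$R=3^{m+1}Y_1,\qquad v_j=R^j\quad(1\le j\le m),\qquad \Lambda=4dn\,v_m,$$
together with two small parameters $\delta,\lambda>0$. We set $\mu=\lambda^{3m+2}$.

For $V\in\mathbb R^{\mathcal S}$, let $\theta_\alpha$ be the mean of $V$ on $G_\alpha$, and let $\bar\theta$ be the mean of these $d$ numbers. Define the coordinates $z=(y,x_1,\dots,x_N)$ by
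$$y=\theta_A-\theta_B,\qquad x_i=\Lambda^{-i}(\theta_i-\bar\theta).$$
They all vanish exactly when $\theta$ is a constant vector. By convention, $x_{N+1}$ is the constant $v_1$.

**Definition 1 (Forms).** Each group owns a list of affine functions of $z$, called *forms*.

1. The *swing forms* are $\ell_t=(-1)^tw_ty-Y_{t+1}$, for $1\le t\le2m$. Those with even $t$ belong to $G_A$, and those with odd $t$ to $G_B$.

2. The *reset forms* belong to $G_A$. They are
$$\rho_l=3^{-l}\Big(2-\frac{x_1}{v_l}\Big)\quad(1\le l<m),\qquad \rho_m=1+R\Big(\frac{x_1}{v_m}-1\Big).$$

3. Digit $i$ owns two *hold forms* of each level $j\in\{1,\dots,m\}$, which we call *twins*:
$$h_j^{\pm}=v_j\pm\delta c_i,\qquad\text{where}\quad c_i=y-2+6\sum_{l<i}\Big(1-\frac{x_l}{v_m}\Big).$$

4. Digit $i$ also owns the constant *top form* $\top=2v_m$, and the *carry forms*
$$e_l=2v_m\frac{v_{l+1}-x_{i+1}}{v_{l+1}-v_l}\quad(1\le l<m),\qquad e_m=8x_{i+1}-6v_m.$$

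The forms of a digit are ordered as
$$h_1^-,\ h_1^+,\quad h_2^+,\ h_2^-,\quad\dots,\quad h_m^+,\ h_m^-,\quad e_1,\dots,e_m,\quad\top,$$
and $\mathrm{pos}(f)\in\{1,\dots,3m+1\}$ is the position of $f$ in this list. Note that the order of the twins is reversed at level 1.

**Definition 2 (Greedy counter).** Distribute the forms of each group among its states in any way that gives each state at most $k-1$ forms. This is possible by (1). A state has one action for each of its forms, and one *idle* action. The *score* of the idle action is $0$, and the score of a form is
$$q_f=\mu f\quad\text{in the clock},\qquad q_f=\lambda^{\mathrm{pos}(f)}\Lambda^i(f-x_i)\quad\text{in digit } i.$$
The *greedy counter* is the MDP with $\gamma=1-\mu/2$ in which, for every $V$ and every $s\in G_\alpha$,
$$Q_V(s,a)=(1-\mu)\theta_\alpha+\tfrac{\mu}{2}\bar\theta+|G_\alpha|\,q_a.\tag{2}$$

States with fewer than $k$ actions are padded with copies of the idle action that have a lower reward. These are never greedy, and we ignore them.

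**Lemma 2.** *For all sufficiently small $\delta$ and $\lambda$, Equation (2) defines an MDP of rank at most $d$.*

By (2), a greedy state maximises the score. For small $\lambda$, a digit therefore adopts the first form on its list that exceeds its current value. The clock makes $y$ change sign at every iteration, and so the digit keeps alternating between two twins. It can leave its level only when the sign of $c_i$ fails to alternate. The next definition describes the resulting run. We write
$$E(j)=\{j,\dots,m-1\}\quad(j<m),\qquad E(m)=\{m\}.$$

**Definition 3 (Schedule).** A *moment* $\tau=(\mathbf j,t)$ consists of a *reading* $\mathbf j\in\{1,\dots,m\}^N$ and a *tick* $t\in\{1,\dots,2m+2\}$. We set $j_{N+1}=1$.

The next moment $\tau^+$ is obtained by increasing the tick. After tick $2m+2$, the tick returns to $1$, the first entry $j_i<m$ increases by one, and the entries before it become $1$. The moments run from $((1,\dots,1),2)$ to $((m,\dots,m),2m+2)$.

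Digit $i$ is *carrying* if $t=1$ and $j_1=\dots=j_i=1$. It is *released* if $t=2m+2$ and $j_l=m$ for all $l<i$. Its *leader* is
$$a_i(\tau)=\begin{cases}h^+_{j_i}&\text{if it is not carrying and } t \text{ is odd},\\ h^-_{j_i}&\text{if } t \text{ is even},\\ e_{j_{i+1}-1}&\text{if it is carrying and } j_{i+1}>1,\\ e_m&\text{if it is carrying and } j_{i+1}=1.\end{cases}$$
Its set of *improving forms* $I_i(\tau)$ consists of $\top$, the forms $e_l$ with $l\in E(j_{i+1})$, and the following hold forms:

- if the digit is carrying, all of them;
- otherwise, those of level above $j_i$ and, unless the digit is released, the twin of the leader.

Digit $N$ is never carrying, because $((1,\dots,1),1)$ is not a moment. We say that a policy *selects* a form if the state that holds this form plays it.

**Definition 4.** A policy is *on schedule* at $\tau=(\mathbf j,t)$ if the following conditions hold.

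1. In every digit $i$, the first selected form is $a_i(\tau)$, and all other selected forms lie in $I_i(\tau)$. The state that holds $\top$ is not idle.
2. If $2\le t\le2m+1$, then $\ell_{t-1}$ is selected, and every selected swing form has its index in $\{t-1,t+1,t+3,\dots\}$. At ticks $1$ and $2m+2$, no swing form is selected.
3. If $t\ge2$, the selected reset forms have indices in $E(j_1)$. If $t=1$, they include $\rho_{j'}$ and have indices in $E(j')$, where $j'$ is the first entry of the previous reading.

Such a policy can be evaluated almost explicitly.

**Lemma 3.** *Let $\pi$ be on schedule at $\tau=(\mathbf j,t)$. The vector $\theta$ of $V_\pi$ is a rational function of $(\delta,\lambda)$ that is continuous in a neighbourhood of $(0,0)$. At $\lambda=0$, each $x_i$ equals the value of the form $a_i(\tau)$. At $\delta=\lambda=0$, the following hold.*

1. *A digit that is not carrying has $x_i=v_{j_i}$. A carrying digit has $1\le1-x_i/v_m\le8^N$, and it has $x_i=0$ if $j_{i+1}>1$.*
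2. *If $t=1$, then $-y\ge Y_1$. If $2\le t\le2m+1$, then $Y_t/2\le(-1)^ty\le2Y_t$. If $t=2m+2$, then $0\le y\le1$.*
3. *We have $c_i<0$ if $t$ is odd or digit $i$ is released, and $c_i>0$ otherwise.*

These estimates force the algorithm to follow the schedule.

**Lemma 4.** *Fix a sufficiently small $\delta>0$, and then a sufficiently small $\lambda>0$. If $\pi$ is on schedule at a moment $\tau$ other than the last, then every successor of $\pi$ is on schedule at $\tau^+$.*

We can now state the main result. A sketch follows, and the full proof is in Appendix C.

**Theorem 1 (The Exponent of Policy Iteration).** *Let $2\le d\le n$ and $k\ge2$.*

1. *We have $H(n,k,d)\le\binom n{d-1}k^{d-1}$.*
2. *For every $m\ge2$ that satisfies (1), there are an MDP of rank at most $d$ and an initial policy from which Howard's algorithm makes at least $m^{d-1}$ iterations, under every tie-breaking rule. The MDP has rewards in $[0,1]$ and rational data of bit length polynomial in $n$ and $k$.*
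3. *Consequently,*
$$\Big(\frac{nk}{24d}\Big)^{d-1}\ \le\ H(n,k,d)\ \le\ \Big(\frac{6nk}{d}\Big)^{d-1}.$$

*Proof sketch.* In *Step 1*, we apply Lemma 1 to the tables $Q_V$, taken modulo constants. In *Step 2*, we start the greedy counter on schedule. By Lemma 4 it passes through all moments, of which there are about $2m\cdot m^{d-2}$. In *Step 3*, we show that $\delta$ and $\lambda$ need only polynomially many bits. *Step 4* simplifies the two bounds. ∎

## 4 Consequences for RL Models and Algorithms

**Tabular MDPs.** Taking $d=n$ gives, for all $n\ge2$ and $k\ge8$,
$$\Big\lfloor\frac{k-2}3\Big\rfloor^{n-1}\le H(n,k,n)\le n\,k^{n-1}.\tag{3}$$
Thus the worst case is $\Theta(k^{n-1})$ for every fixed $n$. Moreover, the base $k$ in the Mansour–Singh bound cannot be reduced by more than a constant factor.

**Two actions.** For every fixed $d\geq2$, we obtain $H(n,2,d)=\Theta(n^{d-1})$. Bounded rank therefore makes the number of iterations polynomial, whatever the discount factor. However, no bound of the form $f(d)\,n^{O(1)}$ is possible.

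**Linear MDPs.** In a linear MDP with $d+1$ features (Yang & Wang, 2019; Jin et al., 2020), the reward table and the columns of $P$ lie in a common space $U$ of dimension at most $d+1$. The greedy counter is such an MDP, with the reward as the extra feature.

Conversely, in any such MDP, $U$ contains the constant table, so we can write $U=\mathbb R\mathbf 1\oplus U_0$. The table $Q_{V_\pi}$ of a non-optimal policy is not constant, so it has a non-zero component $u_\pi\in U_0$. Choose a linear functional $\xi$ that vanishes at none of these finitely many vectors. The vectors $u_\pi/|\xi(u_\pi)|$ have the same greedy policies as the original tables, and they lie in two affine spaces of dimension at most $d-1$. By Lemma 1, there are at most $2\binom n{d-1}k^{d-1}$ iterations. Hence, with a fixed number $p\ge3$ of features and $n\ge p-1$, the worst case is $\Theta((nk)^{p-2})$.

**Random action selection.** Suppose that every improvable state switches to a uniformly random improving action. Then the expected number of iterations is at most $(O(\sqrt{k\log k}))^n$ (Taraviya & Kalyanakrishnan, 2019). By (3), for every sufficiently large fixed $k$, the worst case of greedy selection is larger by a factor exponential in $n$.

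**Lookahead.** Let $TV=\max_aQ_V(\cdot,a)$. Policy iteration with lookahead depth $h$ moves to a policy $\pi'$ that is greedy for $Q_W$, where $W=T^{h-1}V_\pi$ (Efroni et al., 2018). Both bounds in (3) hold for every $h$.

For the upper bound, $TW\ge W$ implies $V_{\pi'}\ge TW\ge TV_\pi$. So the iterates are distinct greedy policies, and Step 1 of Appendix C applies.

For the lower bound, replace $Q_V(s,a)$ by $(1-\varepsilon)V(s)+\varepsilon Q_V(s,a)$. This defines a tabular MDP with discount factor $1-\varepsilon(1-\gamma)$. It has the same value functions as the original, and the same greedy actions for every $V$. In this MDP, $W\to V_\pi$ as $\varepsilon\to0$. There are finitely many policies, so for small $\varepsilon$ every lookahead update is an ordinary successor.

## 5 Related Work

Mansour & Singh (1999) proved the bound $O(k^n/n)$, and Hollanders et al. (2016) improved its leading constant. For a fixed discount factor, the algorithm is strongly polynomial (Ye, 2011; Hansen et al., 2013; Scherrer, 2016). The discount factor of a construction such as ours must therefore approach one.

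Melekopoglou & Condon (1994) gave an exponential lower bound for a rule that switches one state at a time. For Howard's rule, Fearnley (2010) adapted the parity games of Friedmann (2009), and Hollanders et al. (2012) transferred the result to discounted problems. Zhong & Ye (2026) obtained $\exp(\Omega(n))$ iterations even on deterministic MDPs with at most two actions per state. Unlike theirs, our MDPs are stochastic. The closest work on the number of actions is that of Ashutosh et al. (2020). Their counter uses two states per digit, and it is traversed by a specially designed rule. For $n\geq3$ and large $k$, Inequality (3) exceeds their $\Omega(k^{n/2})$ bound, and it does so for Howard's rule.

Several of our ingredients have precedents. Friedmann and Fearnley delay a large improvement by making it look small and by offering a stream of distractions. Melekopoglou and Condon use averaging states, so that an improvement at one state can reverse a preference at another. Coordinates that are kept busy by alternation appear in the abstract cubes of Schurr & Szabó (2005). What we add is a way to hold, advance and reset a digit within one dimension, together with a one-dimensional clock that can be restarted.

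Lemma 1 is a form of known bounds on the vertices of Minkowski sums and on the linear regions of a maxout layer (Weibel, 2012; Montúfar et al., 2022). We include a short proof, and do not claim the count itself as new.

## 6 Geometric Interpretation

Policy iteration is Newton's method for the Bellman equation (Puterman & Brumelle, 1979). The greedy policies divide the $(d-1)$-dimensional space of coordinates $z$ into convex cells, and every iteration jumps to a cell that has not been visited before. For fixed $d$, the greedy counter has $O((nk)^{d-1})$ cells, and its run visits a constant fraction of them.

The table shows how one carry is performed when $m=2$ and $N=2$. The values of $y$ are those at $\delta=\lambda=0$.

| Reading $(j_1,j_2)$ | Tick | Clock | Leader of digit 1 | Leader of digit 2 |
|---|---|---|---|---|
| $(2,1)$ | 5 | $y\approx-Y_5$ | $h_2^+$ | $h_1^+$ |
| $(2,1)$ | 6 | $0\le y\le1$ | $h_2^-$ | $h_1^-$ |
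| $(1,2)$ | 1 | $y\le-Y_1$ | $e_1$ | $h_2^+$ |
| $(1,2)$ | 2 | $y\approx Y_2$ | $h_1^-$ | $h_2^-$ |

At tick 6 the oscillation has died out, and both digits are released. Digit 1 selects $e_1$, which promises the value $2v_m$. However, digit 2 advances in the same iteration, and so $e_1$ turns out to be worth $0$. The clock is misled by $\rho_2$ in the same way, which restarts the oscillation. The value function improves throughout, because the gain of a higher digit outweighs the losses in the lower coordinates.

## 7 Conclusion

We have shown that the worst-case number of iterations of Howard's policy iteration is $(\Theta(nk/d))^{d-1}$, with absolute constants inside the $\Theta$. This determines the exact polynomial degree for every fixed number of states, for every fixed rank, and for every fixed number of features of a linear MDP. We have not determined the constant in the base. In particular, for tabular problems with fixed $k$ and growing $n$, the base of the exponential is located only between roughly $k/3$ and $k$.

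## A Definition Details

We record three facts about Definitions 1 and 3. The first two follow by substitution, using $v_{l+1}=Rv_l$ and $R>2$.

**(F1) Carry forms.** Suppose that $x_{i+1}=v_j$. Then $e_l\ge2v_m$ for $l\in E(j)$. If $j>1$, then $e_{j-1}=0$. All other carry forms are negative. If instead $x_{i+1}\le0$, then $e_l\ge2v_m$ for all $l\in E(1)$.

**(F2) Reset forms.** Suppose that $x_1=v_j$. The reset forms with index outside $E(j)$ are negative. Those with index in $E(j)$ are positive, their sum is at most $1$, and $\rho_j$ is strictly the largest. Indeed, for $j<l<m$ we have $0<\rho_l<2\cdot3^{-l}<3^{-j}=\rho_j$. If instead $x_1\le0$, then $\rho_m\le1-R<0$.

**(F3) Consistency of the schedule.** *If $\tau$ is not the last moment, then the first form of $I_i(\tau)$ is $a_i(\tau^+)$, and all other forms of $I_i(\tau)$ lie in $I_i(\tau^+)$.*

*Proof.* The form $\top$ is last in the order and belongs to every set $I_i$. For the remaining forms, we distinguish four cases.

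*The digit is carrying.* The first form of $I_i(\tau)$ is $h_1^-$, which is the leader at tick 2. The reading does not change, and no digit is released at tick 2. Hence $I_i(\tau^+)=I_i(\tau)\setminus\{h_1^-\}$.

*The digit is neither carrying nor released.* The first form is the twin of the leader. At $\tau^+$, the entries $j_i$ and $j_{i+1}$ are unchanged, the digit is not carrying, and the tick has the opposite parity. So the twin is the new leader, and the other forms remain improving.

*The digit is released and $j_i<m$.* The first form is $h^+_{j_i+1}$, because $j_i+1\ge2$. At $\tau^+$, the entry $j_i$ has increased, $j_{i+1}$ is unchanged, and the tick is $1$. So this form is the new leader, and $I_i(\tau^+)=I_i(\tau)\setminus\{h^+_{j_i+1}\}$.

*The digit is released and $j_i=m$.* Then $i<N$, since $\tau$ is not the last moment. Write $j$ for the entry $j_{i+1}$ at $\tau$. The first form is $e_j$. At $\tau^+$ the digit is carrying, and entry $i+1$ equals $j+1$ if $j<m$, or $1$ if $j=m$. In both cases the leader is $e_j$. Finally, $E(j)\setminus\{j\}$ is contained in $E(j+1)$ if $j<m$, and is empty if $j=m$. ∎

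## B Proofs of Lemmas

### Proof of Lemma 1

For each policy $\pi$ in question, fix a table in $\mathcal Q$ that yields it. For $\kappa>0$, let $K_s(a)$ be the set of $Q\in\mathcal Q$ such that
$$Q(s,a)\ge Q(s,b)+\kappa\quad\text{for all } b<a,\qquad Q(s,a)\ge Q(s,b)\quad\text{for all } b>a.$$
These sets are closed and convex, and $K_s(a)\cap K_s(b)=\emptyset$ for $a\ne b$. Choose $\kappa$ so small that each set $K(\pi)=\bigcap_sK_s(\pi(s))$ contains the table fixed for $\pi$. Let $u(\pi)$ be the point of $K(\pi)$ of least Euclidean norm. By disjointness, $u(\pi)$ determines $\pi$.

The convex set $C=\{Q\in\mathcal Q:\|Q\|<\|u(\pi)\|\}$ does not meet $K(\pi)$. By Helly's theorem, some subfamily of at most $p+1$ of the sets $C$ and $K_s(\pi(s))$, $s\in\mathcal S$, has an empty intersection. It must include $C$, since $K(\pi)\neq\emptyset$.

Hence there is a set $X$ of states, which we may enlarge to size exactly $p$, such that $u(\pi)$ is the unique point of least norm in $\bigcap_{s\in X}K_s(\pi(s))$. The pair $(X,\pi|_X)$ therefore determines $\pi$. There are $\binom npk^p$ such pairs. ∎

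### Proof of Lemma 2

We have $|\partial y/\partial\theta_\beta|\le1$ and $|\partial x_i/\partial\theta_\beta|\le\Lambda^{-i}$ for every group $\beta$. The swing forms have slopes $w_t\le1/(2dn)$ in absolute value. The reset and carry forms have slopes of absolute value at most $2v_m=\Lambda/(2dn)$. The slopes of the hold forms tend to zero with $\delta$. Hence, for small $\delta$,
$$\Big|\frac{\partial f}{\partial\theta_\beta}\Big|\le\frac1{2dn}\quad\text{in the clock},\qquad\Lambda^i\Big|\frac{\partial f}{\partial\theta_\beta}\Big|\le\frac1d\quad\text{in digit } i.$$

The right-hand side of (2) is affine in $\theta$. We check that its linear coefficients are non-negative.

In the clock, the term $\mu\bar\theta/2$ contributes $\mu/(2d)$ to every coefficient, and the score term contributes at least $-\mu/(2d)$.

In digit $i$, we have $q_f=\lambda^{\mathrm{pos}(f)}(\Lambda^if+\bar\theta-\theta_i)$. So the coefficient of each $\theta_\beta$ with $\beta\ne i$ is non-negative. The coefficient of $\theta_i$ is at least $1-\mu-n\lambda$, which is non-negative for $\lambda\le1/(2n)$.

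The scores do not change when a constant is added to $\theta$, so the coefficients sum to $1-\mu/2=\gamma$. Write them as $\gamma\phi_\beta(s,a)$, and let $r(s,a)$ be the constant term. Then (2) holds for the kernel that draws a group $\beta$ with probability $\phi_\beta(s,a)$, and then draws a uniform state of $G_\beta$. This kernel has rank at most $d$. ∎

### Proof of Lemma 3

Let $O_\alpha$ be the set of forms that $\pi$ selects in $G_\alpha$. Averaging the Bellman equation over $G_\alpha$, and using (2), gives
$$\sum_{f\in O_\alpha}q_f=\mu\big(\theta_\alpha-\bar\theta/2\big).\tag{4}$$
For the clock, this reads
$$\sum_{f\in O_\alpha}f=\theta_\alpha-\bar\theta/2\quad(\alpha=A,B),\qquad\text{and so}\qquad y=\sum_{f\in O_A}f-\sum_{f\in O_B}f.\tag{5}$$
For digit $i$, write $a=a_i(\tau)$, and divide (4) by $\lambda^{\mathrm{pos}(a)}\Lambda^i$:
$$(a-x_i)+\sum_{f\in O_i\setminus\{a\}}\lambda^{\mathrm{pos}(f)-\mathrm{pos}(a)}(f-x_i)=\lambda^{3m+2-\mathrm{pos}(a)}\Lambda^{-i}\big(\theta_i-\bar\theta/2\big).\tag{6}$$
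All exponents of $\lambda$ here are positive, because $a$ is the first selected form. Thus the two clock equations and the $N$ equations (6) form a $d\times d$ linear system for $\theta$, whose coefficients are polynomials in $(\delta,\lambda)$. At $\lambda=0$, Equation (6) says that $x_i=a$.

We claim that the system is non-singular at $(0,0)$. There, each leader depends on $x_{i+1}$ alone. A solution of the homogeneous system therefore has $x_N=0$, then $x_{N-1}=0$, and so on. Next, (5) gives $y=Wy$, where $W\le1/(2D)$ is the sum of $w_s$ over the selected swing forms. So $y=0$, and $\theta$ is constant. The clock equations now give $\theta=0$. Cramer's rule yields the asserted rationality and continuity.

For the rest of the proof, let $\delta=\lambda=0$.

*Part 1.* A digit that is not carrying has a hold form as its leader, so $x_i=v_{j_i}$. The highest carrying digit, if there is one, has $x_i=e_{j_{i+1}-1}=0$ by (F1). Each digit below it has leader $e_m$, so
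$$1-x_i/v_m=8\,(1-x_{i+1}/v_m)-1.$$
The bounds follow by induction.

*Part 2.* Let $t\ge2$. Then $x_1=v_{j_1}$, and by (F2) the selected reset forms sum to some $\eta\in[0,1]$. If $t=2m+2$, then (5) gives $y=\eta$. Otherwise, let $J$ be the set of indices of the selected swing forms. They all have the parity of $t-1$, so (5) gives
$$(-1)^ty=\frac{\sum_{s\in J}Y_{s+1}+(-1)^t\eta}{1-W}.$$
We have $\min J=t-1$ and $Y_s\ge12D\,Y_{s+1}$, so the sum lies in $[Y_t,1.1Y_t]$. Since $Y_t\ge D^2$ and $W\le1/(2D)$, the fraction lies in $[Y_t/2,2Y_t]$.

Now let $t=1$, so that $y$ is the sum of the selected reset forms. If $j'<m$, then $x_1=v_{j'+1}$ and
$$\rho_{j'}=3^{-j'}(2-R)\le1-3Y_1.$$
The other selected reset forms have indices in $E(j'+1)$, and contribute at most $1$ by (F2). If $j'=m$, then digit 1 is carrying, so $x_1\le0$ and $y=\rho_m\le1-R$. In both cases, $y\le-Y_1$.

*Part 3.* At odd ticks, $y\le-D^2/2$. By Part 1, the sum in the definition of $c_i$ is at most $N8^N$. As $6N8^N<D^2/2$, we get $c_i<0$.

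At even ticks no digit is carrying. Each term $1-x_l/v_m$ is then $0$ if $j_l=m$, and at least $1/2$ otherwise. If $t\le2m$, then $y\ge D^2/2>2$, so $c_i>0$. If $t=2m+2$, then $y\in[0,1]$. Hence $c_i\le-1$ for a released digit, and $c_i\ge1$ for any other. ∎

### Proof of Lemma 4

There are finitely many pairs $(\pi,\tau)$, so it suffices to treat one of them. Let $\pi'$ be a successor of $\pi$. By (2), it maximises the score at every state. In particular, it selects no form of negative score. It also selects any form whose score is positive and strictly the largest in its group.

**The clock.** We establish strict inequalities at $\delta=\lambda=0$. By Lemma 3, they persist for small $\delta$ and $\lambda$.

Suppose that $t\le2m$, and put $u=(-1)^ty\ge Y_t/2$.

- The swing forms whose parity differs from that of $t$ are negative.
- For $s<t$, we have $t\geq2$, and so $w_su\le2Y_t/(3D)<Y_{s+1}$. Hence $\ell_s<0$.
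- Since $w_tu\ge2Y_{t+1}$, we have $\ell_t\ge w_tu/2\ge Y_{t+1}>1$.
- For $s>t$, we have $\ell_s<w_su\le w_tu/3<\ell_t$.

The form $\ell_t$ shares its group with the reset forms only when $t$ is even, and these are then at most $1$ by (F2). So $\ell_t$ is positive and strictly the largest form in its group. Hence $\pi'$ selects $\ell_t$, and all swing forms that it selects have indices in $\{t,t+2,\dots\}$.

If $t\ge2m+1$, then $|y|\le2Y_{2m+1}$. All swing forms are then negative, and none is selected. This proves Condition 2 of Definition 4 at $\tau^+$.

By (F2), the reset forms with index outside $E(j_1)$ are negative. This includes the case in which digit 1 is carrying, where $x_1\le0$ and $j_1=1$. At tick $2m+2$, the form $\rho_{j_1}$ is moreover positive and strictly the largest in $G_A$. This proves Condition 3 at $\tau^+$.

**The digits.** Fix a digit $i$, with leader $a=a_i(\tau)$. We claim that, at $\lambda=0$ and for all small $\delta>0$, every form $f\ne a$ satisfies
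$$f-x_i>0\quad\text{if } f\in I_i(\tau),\qquad f-x_i<0\quad\text{if } f\notin I_i(\tau).\tag{7}$$
If $f$ is not the twin of $a$, this holds at $\delta=0$ by (F1) and Part 1 of Lemma 3. It then holds for small $\delta$ by continuity. If $f$ is the twin, we use the exact identity $x_i=a$. It shows that $f-x_i$ equals $-2\delta c_i$ at odd ticks, and $2\delta c_i$ at even ticks. By Part 3 of Lemma 3, this is negative if the digit is released, and positive otherwise. So (7) holds.

Fix such a $\delta$, and let $\lambda\to0$. For each $f\ne a$, the ratio $q_f/\lambda^{\mathrm{pos}(f)}$ tends to a non-zero limit, whose sign is given by (7). Hence, for small $\lambda$:

- the forms in $I_i(\tau)$ have positive scores, which strictly decrease with position;
- the forms outside $I_i(\tau)\cup\{a\}$ have negative scores.

Moreover, $\mu/q_f\to0$ for every $f\in I_i(\tau)$.

It remains to show that $\pi'$ does not select $a$. As $\theta$ stays bounded, Equation (4) gives
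$$q_a=-\sum_{f\in O_i\setminus\{a\}}q_f+O(\mu),$$
where $O_i\setminus\{a\}\subseteq I_i(\tau)$ by Condition 1. If this set is non-empty, then $q_a<0$ for small $\lambda$. If it is empty, then $q_a=O(\mu)$, and the state that plays $a$ is the only state of $G_i$ that is not idle. By Condition 1, this state also holds $\top$, and $q_\top>q_a$ for small $\lambda$. In neither case is $a$ selected.

Consequently, under $\pi'$, each state of $G_i$ plays its first form in $I_i(\tau)$, and is idle if it has none. So the selected forms lie in $I_i(\tau)$, they include the first form of $I_i(\tau)$, and the state that holds $\top$ is not idle. By (F3), Condition 1 holds at $\tau^+$. ∎

## C The Proof of Theorem 1

**Step 1 (the upper bound).** The column space of $P$ has dimension at most $d$, and it contains the constant table $P\mathbf 1=\mathbf 1$. Write it as $\mathbb R\mathbf 1\oplus U_0$. Every table $Q_V$ differs by a constant from a member of the affine space $r+U_0$, whose dimension is at most $d-1$. Each iteration therefore produces the greedy policy of a table in this space. By the policy improvement theorem, these policies are distinct. Lemma 1 now gives Part 1.

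**Step 2 (the long run).** Consider the greedy counter, with $\delta$ and $\lambda$ as in Lemmas 2 and 4. Let the initial policy select $\ell_1$ in the clock. In each digit, let it select $h_1^-$, and also $\top$ if that form is held by a different state. All other states are idle. This policy is on schedule at the first moment.

By Part 2 of Lemma 3, the limiting value of $y$ is negative at odd ticks and non-negative at even ticks. So no policy is on schedule at two consecutive moments. By Lemma 4, a policy that is on schedule at a moment other than the last is therefore not its own successor. The algorithm then continues with a policy that is on schedule at the next moment.

There are $(2m+2)m^N-1$ moments. Hence, under any tie-breaking rule, the number of iterations is at least
$$(2m+2)m^N-2\ \ge\ m^{d-1}.$$

**Step 3 (the bit length).** The constants $D,w_t,Y_t,R,v_j$ and $\Lambda$ have bit length polynomial in $n$ and $k$.

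The requirements on $\delta$ are the slope bounds of Lemma 2, the non-singularity of the system (5)–(6) at $\lambda=0$, and the strict inequalities used at $\lambda=0$ in the proof of Lemma 4. By Cramer's rule, each of them is a sign condition on an integer polynomial in $\delta$, whose degree and coefficient bit length are polynomial in $n$ and $k$.

By Cauchy's root bound, a non-zero integer polynomial whose coefficients are at most $2^B$ in absolute value has no root in $(0,2^{-B-1})$. All requirements hold for sufficiently small $\delta$, and so they all hold for some $\delta=2^{-\mathrm{poly}(n,k)}$. With this $\delta$ fixed, the same argument applies to the requirements on $\lambda$.

Finally, a positive affine change of the rewards places them in $[0,1]$ without changing any successor. This proves Part 2.

**Step 4 (the uniform bounds).** We have $\binom n{d-1}\le(\mathrm en/(d-1))^{d-1}$ and $\mathrm e/(d-1)\le6/d$. So Part 1 gives the upper bound in Part 3.

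For the lower bound, let $L=\lfloor n/d\rfloor(k-1)\ge nk/(4d)$. If $L\ge7$, then $m=\lfloor(L-1)/3\rfloor$ satisfies (1), and $m\ge\max\{2,L/6\}$. Part 2 then applies. If $L\le6$, then $nk/(24d)\le1$, and it suffices to take any MDP of rank one with a non-optimal initial policy. ∎

## D Extension to Arbitrary Tie-Breaking

Other tie-breaking rules are also in use, such as retaining the current action whenever it is greedy. They do not change the exponent.

**Proposition 1.** *Let $2\le d\le n$. Under any tie-breaking rule, Howard's algorithm makes at most $C_d\,(nk)^{d-1}$ iterations on an MDP of rank at most $d$, where $C_d$ depends only on $d$.*

*Proof.* The *pattern* of a table $Q$ is the tuple of sets $(\arg\max_aQ(s,a))_{s\in\mathcal S}$. We first show that the tables of the non-optimal iterates $\pi_0,\pi_1,\dots$ have distinct patterns. If $\pi_t$ and $\pi_{t'}$ had the same pattern, with $t<t'$, then $\pi_{t+1}$ would be a successor of $\pi_{t'}$. It would thus strictly improve on $\pi_{t'}$, which contradicts $V_{\pi_{t'}}\ge V_{\pi_{t+1}}$.

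It remains to count the patterns in the affine space $\mathcal Q=r+U_0$, whose dimension is at most $p=d-1$. For a non-empty set $M$ of actions, let $K_s(M)$ consist of the tables in $\mathcal Q$ for which the actions in $M$ are tied at $s$ and exceed all other actions by at least $\kappa$. These sets are closed and convex, and they are disjoint for distinct $M$. The proof of Lemma 1 now shows that each pattern is determined by some set $X$ of $p$ states, together with the restriction of the pattern to $X$.

For fixed $X$, consider the polyhedron
$$\big\{(Q,u)\in\mathcal Q\times\mathbb R^X:\ u_s\ge Q(s,a)\ \text{ for all } s\in X,\ a\in\mathcal A\big\}.$$
At the point with $u_s=\max_aQ(s,a)$, the tight inequalities are exactly those of the restricted pattern of $Q$. So distinct restricted patterns give distinct faces. By the upper bound theorem (McMullen, 1970), a polyhedron of dimension at most $2p$ that is defined by $q$ inequalities has $O_p(q^p)$ faces. Here $q=pk$, so the number of patterns is at most $\binom np\cdot O_p(k^p)$. ∎
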